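\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sc}{\mathcal{S}_{k,M}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Err}{\mathcal{H}}
\newcommand{\Gap}{\mathcal{E}}
\newcommand{\kl}[2]{\mathsf{KL}(#1\,\Vert\,#2)}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\title[Few-Body Probability Flows]{Few-Body Probability Flow Solution of\\ the $N$-Particle Fokker-Planck Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Score-based transport modeling integrates a Fokker-Planck equation by moving samples along a probability flow whose score is fitted as the samples move. For $N$ interacting particles, Boffi and Vanden-Eijnden build this score from one- and two-particle potentials. That choice is exact for their Gaussian benchmark, and they also use it for soft spheres. Here, we determine what it costs. For smooth mean-field dynamics in a periodic box, on any finite time interval, sequential training over $k$-body potentials with bounded derivatives reproduces the joint law of \emph{all} $N$ particles with KL divergence $O(N^{1-k})$, plus the training error. Pair potentials therefore become more accurate as the dimension of the equation grows. With exact training, they give the total entropy to within $O(1/N)$ and empirical observables to within $O(1/N^2)$. We also show that the rate $N^{1-k}$ is attained for every $k$, every non-constant even interaction potential, every trap, and every smooth positive one-particle initial density. No assumption is made on the strength of the interaction, its convexity, or the approximability of the score.
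\end{abstract}

\maketitle

\section{Introduction}

Weakly coupled particles in a moving trap are commonly modeled by the stochastic differential equations
\begin{equation}\label{eq:sde}
dx^i_t=b^i_t(x_t)\,dt+\sqrt2\,dW^i_t,\qquad b^i_t(x)=\frac1N\sum_{j=1}^N K_t(x^i,x^j),\qquad i=1,\dots,N.
\end{equation}
The kernel $K_t$ contains both the trap and the pair force. The joint density of the particles obeys
\begin{equation}\tag{FPE}\label{eq:fpe}
\partial_t\rho^*_t=-\nabla\cdot(b_t\rho^*_t-\nabla\rho^*_t),
\end{equation}
an equation whose dimension is proportional to $N$.

\para{The probability flow.}
Boffi and Vanden-Eijnden \cite{BV} replace \eqref{eq:fpe} by the transport equation
\begin{equation}\tag{TE}\label{eq:te}
\partial_t\rho_t=-\nabla\cdot(v_t\rho_t),\qquad v_t=b_t-s_t,\qquad \rho_0=\rho_0^*,
\end{equation}
where $s_t$ is a model for the score. The solution is $\rho_t=X_t\sharp\rho_0$ with $\dot X_t=v_t(X_t)$, so its density and entropy can be computed along trajectories. They propose two ways to choose $s_t$, under the name of score-based transport modeling (SBTM). The first minimizes the global loss
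\begin{equation}\tag{SBTM}\label{eq:sbtm}
\mathcal J[s]=\int_0^T\!\!\int|s_t-\nabla\log\rho_t|^2\rho_t\,dx\,dt .
\end{equation}
The second, used in their computations, is sequential. At each time it minimizes the score matching objective of \cite{Hyv} over the current density,
\begin{equation}\tag{SSBTM}\label{eq:ssbtm}
J_t(s)=\int\big(|s|^2+2\nabla\cdot s\big)\rho_t\,dx .
\end{equation}

\para{A two-body architecture.}
For particle systems, the minimization in \cite{BV} is restricted to $s=-\nabla U$ with
\begin{equation}\label{eq:pair}
U(x)=\sum_{i}U_1(x^i)+\frac1N\sum_{i\ne j}U_2(x^i,x^j).
\end{equation}
This reduces the unknown to a function of two particles, whatever the value of $N$. It is shown in \cite{BV} that \eqref{eq:pair} contains the exact score of a harmonic system. The same form is then applied to soft spheres, for which no such statement is available. We ask how much accuracy is lost in this way, and how much would be regained by adding three-body terms.

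\para{The difficulty.}
The guarantee in \cite{BV} is $\kl{\rho_t}{\rho_t^*}\le\frac12\mathcal J[s]$. It does not say how small $\mathcal J$ can be within the class \eqref{eq:pair}, and $\mathcal J$ is a sum of $N$ terms, so one might expect it to grow with $N$. The sequential method is harder still to analyze. Equation \eqref{eq:te} has no diffusion to damp the many-body correlations that the model cannot represent, and these correlations feed back into the next fit.

\subsection{Contributions}
Our results are the following.
\begin{itemize}[leftmargin=.2in]
\item We expand $\log\rho_t^*$ into many-body terms, to all orders and on any finite time interval. For a non-constant even pair potential, we show that none of the leading many-body terms vanishes (Proposition~\ref{prop:exp}).
\item We show that the least value of \eqref{eq:sbtm} over $k$-body scores is of exact order $N^{1-k}$ (Proposition~\ref{prop:global}).
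\item We show that sequential SBTM over $k$-body potentials has KL error of exact order $N^{1-k}$ for the law of all $N$ particles, and that this accuracy is stable under inexact training (Proposition~\ref{prop:seq}). For the architecture \eqref{eq:pair} the order is $1/N$.
\item We show that the total entropy is computed with error $O(N^{1-k})$, and empirical observables with error $O(N^{-k})$ (Proposition~\ref{prop:obs}).
\end{itemize}

\subsection{Notation and assumptions}\label{sec:assumptions}
The particles live in $\TT=(\R/2\pi\mathbb Z)^{\bar d}$, with normalized Lebesgue measure, and $\Omega=\TT^N$. We fix $T<\infty$ and an integer $k\ge1$. We assume that $K$ is $C^\infty$ on $[0,T]\times\TT^2$ and that $\rho_0=\mu_0^{\otimes N}$, with $\mu_0$ a smooth positive probability density. The lower bounds, and only those, use the additional condition
\begin{equation}\tag{P}\label{eq:P}
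K_t(y,z)=f_t(y)-\nabla V(y-z),\qquad V\text{ even and non-constant}.
\end{equation}
The force $f_t$ need not be a gradient.

We write $Kq(y)=\int K_t(y,z)\,q(dz)$ for a measure $q$. The mean-field density $\mu_t$ is the smooth positive solution of
\[
\partial_t\mu_t=\Delta\mu_t-\nabla\cdot(a_t\mu_t),\qquad a_t=K\mu_t ,
\]
and $g_t=\nabla\log\mu_t$. We fix an integer $\sigma>\bar d/2+2$ and set
\[
\nu=\frac1N\sum_i\delta_{x^i},\qquad \eta=\nu-\mu_t,\qquad
\zeta=\big(1+N\|\eta\|_{H^{-\sigma}}^2\big)^{1/2}.
\]
Thus $\zeta=\zeta_t(x)$ measures the distance to the mean field on the scale of the central limit theorem.

The class $\Sc$ consists of the fields $s=-\nabla U$ with
\begin{equation}\label{eq:class}
U(x)=N^{1-k}\sum_{i_1,\dots,i_k=1}^N u(x^{i_1},\dots,x^{i_k}),\qquad\|u\|_{W^{4,\infty}(\TT^k)}\le M .
\end{equation}
It is convex, and compact in $C^2(\Omega)$. For $k=2$, the choice $u(y,z)=U_1(y)+U_2(y,z)-U_2(y,y)/N$ gives \eqref{eq:pair}. A score is \emph{admissible} if $t\mapsto s_t\in\Sc$ is measurable. Then $\rho_t$ is positive, $C^1$ in $x$, and Lipschitz in $t$. More generally, a \emph{$k$-body field} is any field whose $i$th component is a sum of functions of $x^i$ and at most $k-1$ other particles.

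Expectations under $\rho_t$ and $\rho_t^*$ are written $\E_t$ and $\E_t^*$. The Euclidean norm on $\R^{N\bar d}$ is $|\cdot|$, and $(\cdot,\cdot)_t$ and $\|\cdot\|_t$ refer to $L^2(\rho_t)$. Constants $c,C,N_0$ may depend on $K,\mu_0,T,k,M$ and on fixed orders and test functions. They never depend on $N$, $t$, or the score.

\section{Related work}

\para{Score-based solvers.}
Probability flows with a score fitted over a linear space were studied by Maoutsa, Reich and Opper \cite{MRO}. Neural versions are due to \cite{BV} and Shen et al.\ \cite{Shen}. Error bounds in this line of work, including \cite{LWX,IHW}, are expressed through the score error, which is assumed small. Lu, Wu and Xiang \cite{LWX} avoid the high dimension by applying SBTM to the equation for $\mu_t$. This yields the product law $\mu_t^{\otimes N}$ and discards the correlations. To our knowledge, the error caused by the architecture \eqref{eq:pair} has not been estimated before.

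\para{Corrections to the mean-field limit.}
The KL divergence between $\rho^*_t$ and $\mu_t^{\otimes N}$ is bounded uniformly in $N$ \cite{BZ,JW}, but in general does not tend to zero. Sharp rates for marginals are due to Lacker \cite{Lacker}. Corrections of arbitrary order are known for observables and correlation functions \cite{CST,Due,BD}. Hess-Childs and Rowan \cite{HR} obtain them in weighted $L^2$ for marginals of $o(N^{2/3})$ particles, assuming only that the force is bounded. They note that it is not straightforward to show that such corrections are nonzero \cite[Remark 1.7]{HR}. Proposition~\ref{prop:exp}(iii) settles the analogous question for our expansion.

\para{The full $N$-particle law.}
Duerinckx and Jabin \cite{DJ} recently proved convergence of the likelihood ratio between the $N$-particle law and the product law, for interactions that may be singular. The limiting ratio is the information carried by the second-order term of our expansion, and we claim no priority for it. For bosons, approximations of the full wave function to all orders were constructed in \cite{BPPS}. These works approximate the exact dynamics by explicit constructions. Our main subject is the deterministic flow produced by repeatedly fitting a few-body score to its own output.

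\para{Methods.}
The expansion is a system-size expansion in the spirit of van Kampen \cite{vK}, applied to the logarithm of the density. Comparison with an approximate solution is Yau's relative entropy method \cite{Yau}, and we combine it with a Galerkin argument of the type of C\'ea's lemma. Negative Sobolev norms for fluctuations go back at least to \cite{FM}. The lower bound uses iterated differences, as in the decomposition of Hoeffding \cite{Hoe}.

\section{Methodology}

\subsection{Many-body expansion of the score}
A positive function $e^{\Phi}$ solves \eqref{eq:fpe} exactly when the residual
\begin{equation}\label{eq:res}
\Res[\Phi]=\partial_t\Phi+\nabla\cdot b+b\cdot\nabla\Phi-\Delta\Phi-|\nabla\Phi|^2
\end{equation}
vanishes. We look for approximate solutions in powers of $\eta$ and $h=1/N$. A \emph{polynomial} is a finite sum of monomials
\[
h^\ell\langle p_{m,\ell}(t),\eta^{\otimes m}\rangle,
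\]
whose kernels $p_{m,\ell}\in C^\infty([0,T]\times\TT^m)$ are symmetric and independent of $N$. Such a monomial has \emph{degree} $m$ and \emph{weight} $m+2\ell$. Since $\eta$ is typically of size $N^{-1/2}$, a monomial of weight $j$ is typically of size $N^{-j/2}$. We say that a polynomial has weight at least $j$ if all its monomials do.

\begin{proposition}[Expansion of the log-density]\label{prop:exp}
There are polynomials $P_2,P_3,\dots$, vanishing at $t=0$, with all monomials of $P_j$ of weight $j$, such that for every $n\ge1$ the function
\[
\Phi^n_t(x)=\sum_{i=1}^N\log\mu_t(x^i)+N\sum_{j=2}^nP_j
\]
has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=.35in]
\item $\Res[\Phi^n]$ is $N$ times a polynomial of weight at least $n+1$.
\item The error $w^n_t=\log\rho^*_t-\Phi^n_t$ satisfies
\begin{gather}
w^n_t\ge-CN^{(1-n)/2}\zeta^{n+1}\quad\text{everywhere on }\Omega,\label{eq:pointwise}\\
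|\E^*_tw^n_t|\le CN^{(1-n)/2},\qquad\int_0^T\E^*_t|\nabla w^n_t|^2dt\le CN^{1-n}.\label{eq:fisher}
\end{gather}
\item Let $W_m=\langle p_{m,0},\eta^{\otimes m}\rangle$ be the part of $P_m$ of degree $m$. Under \eqref{eq:P}, for each $m\ge2$ and all sufficiently small $t>0$, $W_m$ does not vanish identically on signed measures of zero mass.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:exp}. Each monomial of $\Phi^k$ has degree at most $k$. Substituting $\eta=\nu-\mu_t$ therefore puts $\Phi^k_t$ in the form \eqref{eq:class}, with a kernel bounded uniformly in $t$ and $N$. We choose $M_0=M_0(K,\mu_0,T,k)$ so that
\begin{equation}\label{eq:M0}
\nabla\Phi^1_t,\ \nabla\Phi^k_t\in\mathcal S_{k,M_0-1}\qquad\text{for all $t$ and $N$},
\end{equation}
and from now on we assume $M\ge M_0$.

\subsection{SBTM with $k$-body scores}
The expansion supplies a candidate for the global problem, and its first omitted term is an obstruction for all other candidates.

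\begin{proposition}[The global loss]\label{prop:global}
The admissible score $s_t=\nabla\Phi_t^k$ satisfies $\mathcal J[s]\le CN^{1-k}$. Conversely, assume \eqref{eq:P} and $N\ge N_0$. Then every family of $k$-body fields $s_t$ that is measurable in $t$ and bounded in $C^2(\Omega)$ satisfies
\[
\mathcal J[s]\ge cN^{1-k}\qquad\text{and}\qquad
\int_0^T\E^*_t|s_t-\nabla\log\rho^*_t|^2dt\ge cN^{1-k}.
\]
The constants $c$ and $N_0$ do not depend on the $C^2$ bound.
\end{proposition}

This is proven in Appendix~\ref{app:global}. The lower bounds require neither permutation symmetry nor a gradient structure. They hold for networks of any size, as long as each term sees at most $k$ particles.

\subsection{Sequential SBTM with $k$-body scores}
For an admissible score, define the training gap and the error by
\[
\varepsilon_t=J_t(s_t)-\min_{s\in\Sc}J_t(s),\qquad
\Gap=\int_0^T\varepsilon_t\,dt,\qquad
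\Err=\sup_{t\le T}\kl{\rho_t}{\rho_t^*}.
\]
The gap compares $s_t$ with the best element of the class, and not with the true score. Exact sequential training is the case $\Gap=0$. The next statement is our main result.

\begin{proposition}[Sharp accuracy of sequential SBTM]\label{prop:seq}
For every $N$ there is an admissible score with $\Gap=0$. Every admissible score with $\Gap\le1$ satisfies
\begin{equation}\label{eq:upper}
\Err\le C\big(N^{1-k}+\Gap\big).
\end{equation}
Under \eqref{eq:P} and for $N\ge N_0$, every admissible score satisfies
\begin{equation}\label{eq:lower}
\Err+\Gap\ge cN^{1-k}.
\end{equation}
In particular, under \eqref{eq:P}, exact training gives $cN^{1-k}\le\Err\le CN^{1-k}$ for $N\ge N_0$.
\end{proposition}

The entropy $H[\rho]=-\int\rho\log\rho$ is an extensive quantity, and a small KL divergence alone does not determine it accurately. The stationarity of the fit gives more.

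\begin{proposition}[Entropy and observables]\label{prop:obs}
Let $s$ be admissible with $\Gap\le1$, and let $\phi\in C^\infty(\TT^m)$ for some fixed $m$. For all $t\le T$,
\begin{align*}
\big|H[\rho_t]-H[\rho^*_t]\big|&\le C\big(N^{1-k}+\sqrt{N\Gap}\big),\\
\big|(\E_t-\E^*_t)\langle\phi,\nu^{\otimes m}\rangle\big|&\le C\big(N^{-k}+\sqrt{\Gap/N}\big).
\end{align*}
\end{proposition}

Propositions~\ref{prop:seq} and~\ref{prop:obs} are proven in Appendices~\ref{app:seq} and~\ref{app:obs}. We comment on the argument and on the hypotheses.

\para{Why the fitted flow is stable.}
Let $\chi_t=\nabla\log\rho_t-s_t$ be the part of the score that the model misses. We never bound its norm. It enters the evolution of $\kl{\rho_t}{\rho^*_t}$ only through scalar products. Against fields of the class, these products are controlled by the optimality of $s_t$. Against the gradient of a higher-order term of the expansion, their time integral is a difference of expectations under $\rho_t$ and $\rho_t^*$, which is at most $CN^{(1-k)/2}\sqrt{\Err}$. The resulting inequality, \eqref{eq:master} below, yields both \eqref{eq:upper} and \eqref{eq:lower}.

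\para{What the gap contains.}
The errors due to finitely many samples, finite network width, incomplete optimization, and freezing the score between fits all enter through $\Gap$. We do not estimate them here. Our results isolate the error that remains when they have been removed.

\para{The bound on the kernels.}
The constraint $\|u\|_{W^{4,\infty}}\le M$ is a form of the derivative regularization that \cite{BV} finds necessary in practice. It makes the flow Lipschitz uniformly in $N$, which keeps the empirical measure concentrated. We do not know whether \eqref{eq:upper} holds without it.

\section{An example}
The two-body term can be computed in closed form in the homogeneous case.

\para{Setup.}
We take the soft spheres of \cite{BV} and make them periodic:
\[
V(y)=A\sum_{n\in\mathbb Z^{\bar d}}\exp\big(-|y+2\pi n|^2/2R^2\big),\qquad A,R>0 .
\]
Condition \eqref{eq:P} holds for any smooth trap $f_t$. If $f_t=0$ and $\mu_0=1$, then $\mu_t=1$, and the equations of Appendix~\ref{app:construct} are diagonal in Fourier space.

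\para{Results.}
In the homogeneous case, the limiting structure factor and the two-body kernel are
\[
\Sigma_t(\xi)=\frac{1+\hat V(\xi)\,e^{-2|\xi|^2(1+\hat V(\xi))t}}{1+\hat V(\xi)},\qquad
\hat p_{2,0}(t,\xi)=\frac12\Big(1-\frac1{\Sigma_t(\xi)}\Big).
\]
For $\xi\neq0$, the kernel starts at zero and tends to $-\hat V(\xi)/2$, as it must for the Gibbs measure. So the initial and equilibrium densities both have the form \eqref{eq:pair}. The densities in between do not, because a three-body term of size $t^2$ appears at once (Appendix~\ref{app:nondeg}). With or without a trap, exact sequential training gives the following errors.
\begin{center}
\begin{tabular}{lccc}
Architecture & KL error $\Err$ & Total entropy & Observables\\ \hline
one-body & $\Theta(1)$ & $O(1)$ & $O(N^{-1})$\\
pairs, as in \cite{BV} & $\Theta(N^{-1})$ & $O(N^{-1})$ & $O(N^{-2})$\\
triples & $\Theta(N^{-2})$ & $O(N^{-2})$ & $O(N^{-3})$
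\end{tabular}
\end{center}

\section{Outlook and conclusions}
Under \eqref{eq:P}, pair potentials are the smallest few-body architecture for which sequential SBTM recovers the joint law as $N\to\infty$, and each further body gains exactly one power of $N$. The exactness of \eqref{eq:pair} for harmonic forces has no counterpart among periodic pair potentials.

Our results are limited to a periodic box, smooth mean-field forces, and independent initial positions. They do not cover the quartic trap on $\R^2$ used in \cite{BV}, and our constants may grow with $T$. Since the flow does not damp unresolved correlations, it would be interesting to know how long the rate $N^{1-k}$ persists in a driven steady state.

\appendix
\numberwithin{equation}{section}

\section{Basic identities and estimates}

\subsection{Identities for the transport equation}
Let $\mathcal L=\Delta+b\cdot\nabla$, and recall that $\chi_t=\nabla\log\rho_t-s_t$.

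\begin{lemma}\label{lem:id}
Let $s$ be measurable in $t$ and bounded in $C^2(\Omega)$. Let $F$ and $\Phi$ be smooth, with $\Phi_0=\log\rho_0$. Then
\begin{align}
\int_0^t(\chi_\tau,\nabla F_\tau)_\tau\,d\tau&=(\E_t-\E^*_t)F_t-\int_0^t(\E_\tau-\E^*_\tau)(\partial_\tau+\mathcal L)F_\tau\,d\tau,\label{eq:idF}\\
\E_t[\log\rho_t-\Phi_t]&+\int_0^t\|s_\tau-\nabla\Phi_\tau\|_\tau^2\,d\tau\notag\\
&=\int_0^t\Big((\chi_\tau,\nabla\Phi_\tau-s_\tau)_\tau-\E_\tau\Res[\Phi]\Big)d\tau.\label{eq:idPhi}
\end{align}
If $s$ is admissible, then for all $s'\in\Sc$ and $\lambda\in(0,1]$,
\begin{equation}\label{eq:gap}
(\chi_t,s'-s_t)_t\le\frac{\varepsilon_t}{2\lambda}+\frac\lambda2\|s'-s_t\|_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $G=\nabla\log\rho_t$, so that $\E_t\nabla\cdot q=-(G,q)_t$ for any $C^1$ field $q$. Then
\[
\tfrac{d}{dt}\E_tF=\E_t[\partial_tF+(b-s)\cdot\nabla F]=\E_t(\partial_t+\mathcal L)F+(\chi,\nabla F)_t .
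\]
Subtracting $\frac d{dt}\E^*_tF=\E^*_t(\partial_t+\mathcal L)F$ and integrating gives \eqref{eq:idF}. Next,
\begin{align*}
\tfrac{d}{dt}\E_t[\log\rho_t-\Phi]&=-\E_t\partial_t\Phi+(b-s,G-\nabla\Phi)_t,\\
\E_t\Res[\Phi]&=\E_t\partial_t\Phi-(b-\nabla\Phi,G-\nabla\Phi)_t .
\end{align*}
The sum of the right-hand sides is $(\nabla\Phi-s,\chi)_t-\|\nabla\Phi-s\|_t^2$, which gives \eqref{eq:idPhi}. Finally, $J_t(s)=\|s-G\|_t^2-\|G\|_t^2$ and $\Sc$ is convex, so
\[
-\varepsilon_t\le J_t\big(s_t+\lambda(s'-s_t)\big)-J_t(s_t)=\lambda^2\|s'-s_t\|_t^2-2\lambda(\chi_t,s'-s_t)_t .\qedhere
\]
\end{proof}

\subsection{Calculus with polynomials}
Let $P'(y)$ and $P''(y,z)$ be the first two derivatives of a polynomial with respect to $\eta$. For instance, $P'(y)=m\langle p(y,\cdot),\eta^{\otimes(m-1)}\rangle$ when $P=\langle p,\eta^{\otimes m}\rangle$. Write $\tr P''(y)=\nabla_y\cdot\nabla_zP''(y,z)|_{z=y}$, and let $\dot P$ be obtained by differentiating the kernels in time. Viewing $NP$ as a function of $(t,x)$, the chain rule gives
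\begin{equation}\label{eq:chain}
\begin{gathered}
\nabla_i(NP)=\nabla P'(x^i),\qquad
h\,\Delta(NP)=\int(\Delta P'+h\tr P'')\,d\nu,\\
h\,\partial_t(NP)=\dot P-\int(\Delta P'+a\cdot\nabla P')\,d\mu .
\end{gathered}
\end{equation}
Since $b^i=a(x^i)+K\eta(x^i)$ and $\nu=\mu+\eta$, it follows that
\begin{equation}\label{eq:gen}
\begin{aligned}
h(\partial_t+\mathcal L)(NP)={}&\dot P+\int(\Delta+a\cdot\nabla)P'\,d\eta\\
&+\int\big(K\eta\cdot\nabla P'+h\tr P''\big)\,d(\mu+\eta).
\end{aligned}
\end{equation}
In particular, $\partial_t+\mathcal L$ never lowers the weight.

Both $\|\eta\|_{H^{-\sigma}}$ and $\sqrt h$ are at most $\zeta/\sqrt N$, which is bounded. Hence, if $P$ has weight at least $j\ge1$,
\begin{equation}\label{eq:size}
|NP|\le CN^{1-j/2}\zeta^{j},\qquad|\nabla(NP)|\le CN^{1-j/2}\zeta^{j-1}.
\end{equation}

We also record that, for $s\in\Sc$,
\begin{equation}\label{eq:lip}
|s|\le C\sqrt N,\qquad\|\nabla s\|_{\rm op}+\|\nabla b\|_{\rm op}\le C .
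\end{equation}
The first bound holds because each component $s^i$ is bounded. For the second, the Hessian of \eqref{eq:class} in a direction $z\in\R^{N\bar d}$ is at most $CN^{1-k}\sum_{i_1,\dots,i_k}(|z^{i_1}|^2+\dots+|z^{i_k}|^2)=Ck|z|^2$ in absolute value, and $|(\nabla b\,z)^i|\le C(|z^i|+h\sum_j|z^j|)$.

\subsection{Moments of the fluctuations}

\begin{lemma}\label{lem:lyap}
Let $m_\tau$ be a smooth curve of probability densities on $\TT$ with $\partial_\tau m=\vartheta\Delta m-\nabla\cdot(\beta m)$, where $\vartheta\in\{0,1\}$ and $\beta$ is smooth. Define $\eta$ and $\zeta$ with $m_\tau$ in place of $\mu_t$. Let
\[
\mathcal G=\vartheta\Delta+\sum_i\big(\beta_\tau(x^i)+e^i_\tau(x)\big)\cdot\nabla_i,\qquad|e|\le C\zeta .
\]
Then $|\nabla\zeta|\le C$, and $(\partial_\tau+\mathcal G)\zeta^q\le C\zeta^q$ for each $q\ge2$.
\end{lemma}

\begin{proof}
Let $Z=\zeta^2$ and $\psi=(1-\Delta)^{-\sigma}\eta$. Then $\psi\in H^{\sigma+2}$ and $\|\psi\|_{C^1}\le C\|\psi\|_{H^\sigma}=C\|\eta\|_{H^{-\sigma}}$. As $\nabla_iZ=2\nabla\psi(x^i)$, we have $|\nabla Z|\le C\zeta$, which is the first claim. Computing as in \eqref{eq:chain},
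\[
(\partial_\tau+\mathcal G)Z=2N\,(\vartheta\Delta\psi+\beta\cdot\nabla\psi,\psi)_{H^\sigma}
+2\vartheta\sum_{\xi\in\mathbb Z^{\bar d}}\frac{|\xi|^2}{(1+|\xi|^2)^{\sigma}}+e\cdot\nabla Z .
\]
The series converges, and $(\Delta\psi,\psi)_{H^\sigma}\le0$. Leibniz's rule, with one integration by parts in the top-order terms, gives $(\beta\cdot\nabla\psi,\psi)_{H^\sigma}\le C\|\psi\|^2_{H^\sigma}$. So $(\partial_\tau+\mathcal G)Z\le CZ$. The claim for $Z^{q/2}$ follows from the chain rule and $|\nabla Z|^2\le CZ$.
\end{proof}

We use one standard concentration result \cite[Chapter 5]{BGL}. A probability density on $\TT$ that is bounded above and below satisfies a logarithmic Sobolev inequality, and so do its tensor powers, with the same constant. Consequently, every $L$-Lipschitz function $F$ on $\Omega$ satisfies
\begin{equation}\label{eq:conc}
\mu_t^{\otimes N}\big(|F-\E F|\ge u\big)\le2e^{-cu^2/L^2},\qquad u>0 .
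\end{equation}

\begin{lemma}\label{lem:mom}
For every $q$, the $q$th moment of $\zeta_t$ is at most $C$ under $\mu_t^{\otimes N}$ and under $\rho^*_t$. The same is true under $\rho_t$ if $s$ is admissible and $\Gap\le1$.
\end{lemma}

\begin{proof}
Under $\mu_t^{\otimes N}$, independence gives $\E\zeta^2\le C$. Since $\zeta$ is Lipschitz, \eqref{eq:conc} then gives $\E e^{c\zeta^2}\le C$. For $\rho_t^*$, apply Lemma~\ref{lem:lyap} with $\vartheta=1$, $\beta=a$ and $e^i=K\eta(x^i)$, and use Gr\"onwall's inequality.

For $\rho_t$, we use \eqref{eq:idPhi} with $\Phi=\Phi^1$. Formula \eqref{eq:resP} below, with $P=0$, shows that $|\Res[\Phi^1]|\le C\zeta^2$. By \eqref{eq:M0} we may take $s'=\nabla\Phi^1$ and $\lambda=1$ in \eqref{eq:gap}. This gives
\[
\kl{\rho_t}{\mu_t^{\otimes N}}\le\tfrac12\Gap+C\int_0^t\E_\tau\zeta^2\,d\tau .
\]
The Donsker-Varadhan inequality and the exponential moment above give $\E_t\zeta^2\le C(1+\kl{\rho_t}{\mu_t^{\otimes N}})$. Hence $\E_t\zeta^2\le C$ by Gr\"onwall's inequality. By \eqref{eq:lip}, the flow $X_t$ is $C$-Lipschitz on $\Omega$. Applying \eqref{eq:conc} under $\mu_0^{\otimes N}$ to $\zeta_t\circ X_t$, whose mean is now known to be bounded, controls all the moments.
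\end{proof}

\section{Details on the expansion}\label{app:exp}
This appendix proves Proposition~\ref{prop:exp}.

\subsection{Construction}\label{app:construct}
Define
\begin{gather*}
\kappa(y,z)=\mu(y)^{-1}\nabla_y\cdot\big(\mu(y)K(y,z)\big),\qquad
\kappa^{\rm s}(y)=(\nabla_z\cdot K)(y,y),\\
\mathsf A=\Delta+(2g-a)\cdot\nabla .
\end{gather*}
Note that $\int\kappa(y,z)\,\mu(dy)=0$. The equation for $\mu_t$ therefore gives
\[
\Res[\Phi^1]=\sum_i\big(\kappa\eta+h\kappa^{\rm s}\big)(x^i)=N\Big(\langle\kappa,\eta^{\otimes2}\rangle+h\int\kappa^{\rm s}d\nu\Big).
\]
For any $F$ we have
\begin{equation}\label{eq:shift}
\Res[\Phi+F]=\Res[\Phi]+\partial_tF+(b-2\nabla\Phi)\cdot\nabla F-\Delta F-|\nabla F|^2 .
\end{equation}
Take $\Phi=\Phi^1$ and $F=NP$, insert \eqref{eq:chain}, and use $\int(\Delta P'+g\cdot\nabla P')\,d\mu=0$. The result is
\begin{equation}\label{eq:resP}
\begin{aligned}
h\,\Res[\Phi^1+NP]={}&\dot P-\int\mathsf AP'\,d\eta+\langle\kappa,\eta^{\otimes2}\rangle\\
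&+\int\Big((K\eta-\nabla P')\cdot\nabla P'+h(\kappa^{\rm s}-\tr P'')\Big)\,d(\mu+\eta).
\end{aligned}
\end{equation}
Let $P=\sum_{j\ge2}P_j$. The right-hand side has weight at least two, and its part of weight $j$ involves only $P_2,\dots,P_j$. To prove (i), it suffices to make each coefficient vanish in turn.

\para{The two-body kernel.}
We identify kernels with integral operators on $L^2(\TT)$, and $\mu$ with a multiplication operator. Let $S\phi=-\nabla\cdot(\mu\nabla\phi)$. Since $\int K\eta\cdot\nabla\phi\,d\mu=-\langle\phi,\mu\kappa\eta\rangle$, the coefficient of $h^0\eta^{\otimes2}$ vanishes when $p=p_{2,0}$ solves
\begin{equation}\label{eq:riccati}
\dot p=(\mathsf A+\kappa^*\mu)p+p(\mathsf A+\kappa^*\mu)^*+4pSp-\tfrac12(\kappa+\kappa^*),\qquad p(0)=0 .
\end{equation}
We show that this Riccati equation has a smooth solution on all of $[0,T]$, by inverting the covariance of the limiting Gaussian fluctuations.

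Let $B_0\phi=\Delta\phi-\nabla\cdot(a\phi)$ and $B=B_0-\mu\kappa$. Direct computation gives the operator identities
\begin{equation}\label{eq:ops}
\dot\mu=B_0\mu+\mu B_0^*+2S,\qquad-B^*-2\mu^{-1}S=\mathsf A+\kappa^*\mu .
\end{equation}
Let $\gamma$ be the smooth symmetric kernel that solves the linear parabolic equation
\[
\dot\gamma=B\gamma+\gamma B^*-\mu(\kappa+\kappa^*)\mu,\qquad\gamma(0)=0 ,
\]
on $\TT^2$. Then $\Sigma=\mu+\gamma$ satisfies $\dot\Sigma=B\Sigma+\Sigma B^*+2S$.

We claim that $\Sigma_t$ is invertible. This is clear at $t=0$. For $t>0$, suppose that $\Sigma_t\phi=0$. Then $\phi=-\mu^{-1}\gamma\phi$ is smooth. Solve $\partial_\tau\phi_\tau=-B^*\phi_\tau$ backward from $\phi_t=\phi$. Differentiating $\langle\phi_\tau,\Sigma_\tau\phi_\tau\rangle$ gives
\[
0=\langle\phi,\Sigma_t\phi\rangle=\int\phi_0^2\,d\mu_0+2\int_0^t\!\!\int|\nabla\phi_\tau|^2\,d\mu_\tau\,d\tau .
\]
So $\phi$ is constant. As $B^*1=0$, we get $\phi_0=\phi$, and hence $\phi=0$. Since $\gamma$ is compact, the claim follows from the Fredholm alternative.

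The inverse $Q=\Sigma^{-1}$ is smooth in $t$ in operator norm. It can be written as
\[
Q=\mu^{-1}-2p,\qquad 2p=\mu^{-1}(\gamma-\gamma Q\gamma)\mu^{-1},
\]
so $p$ is a symmetric kernel, smooth in all variables, with $p(0)=0$. On smooth functions,
\begin{align*}
\dot Q&=-QB-B^*Q-2QSQ,\\
\partial_t\mu^{-1}&=-\mu^{-1}B_0-B_0^*\mu^{-1}-2\mu^{-1}S\mu^{-1}.
\end{align*}
Subtracting these equations gives
\[
\dot p=-(B^*+2\mu^{-1}S)p-p(B+2S\mu^{-1})+4pSp-\tfrac12(\kappa+\kappa^*),
\]
which is \eqref{eq:riccati} by \eqref{eq:ops}.

\para{The other kernels.}
For $(m,\ell)\ne(2,0)$ with $m+2\ell\ge2$, the coefficient of $h^\ell\eta^{\otimes m}$ in \eqref{eq:resP} vanishes when
\begin{equation}\label{eq:linear}
\dot p_{m,\ell}=\sum_{i=1}^m(\mathsf A+\kappa^*\mu+4pS)_i\,p_{m,\ell}+\text{source},\qquad p_{m,\ell}(0)=0 ,
\end{equation}
where the subscript $i$ means that the operator acts on the $i$th variable. The source is a symmetric kernel built from the data, from kernels of lower weight, and from $p_{m+2,\ell-1}$. The operators $\kappa^*\mu$ and $pS$ have smooth kernels, so they are bounded on every Sobolev space over $\TT^m$. Thus \eqref{eq:linear} is a linear parabolic equation with a bounded perturbation, or a quadrature if $m=0$. It has a unique smooth solution, which is symmetric. Solving in order of increasing weight, and of increasing $\ell$ within each weight, proves (i).

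\subsection{Error bounds}
Write $w=w^n$ and $\theta=N^{(1-n)/2}$, and let $\mathcal G=\Delta+(2\nabla\Phi^n-b)\cdot\nabla$. Since $\Res[\Phi^n+w]=0$, equation \eqref{eq:shift}, part (i) and \eqref{eq:size} give
\[
(\partial_t-\mathcal G)w=|\nabla w|^2-\Res[\Phi^n]\ge-C_1\theta\zeta^{n+1}.
\]
The curve $m_\tau=\mu_{T-\tau}$ satisfies the hypothesis of Lemma~\ref{lem:lyap} with $\vartheta=1$ and $\beta=2g-a$. The remaining drift of $\mathcal G$ is $e^i=2\nabla_i(\Phi^n-\Phi^1)-K\eta(x^i)$, and $|e|\le C\zeta$ by \eqref{eq:size}. Therefore
\[
(\partial_t-\mathcal G)\zeta^{n+1}\ge-C_2\zeta^{n+1}.
\]
It follows that $w+\theta e^{(C_1+C_2)t}\zeta^{n+1}$ is a supersolution of $\partial_t-\mathcal G$. It is positive at $t=0$, so the maximum principle gives \eqref{eq:pointwise}.

Next, apply \eqref{eq:idPhi} with the exact score, for which $\rho=\rho^*$ and $\chi=0$:
\[
\E^*_tw^n_t+\int_0^t\E^*_\tau|\nabla w^n_\tau|^2d\tau=-\int_0^t\E^*_\tau\Res[\Phi^n]\,d\tau .
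\]
By \eqref{eq:pointwise} and Lemma~\ref{lem:mom}, both terms on the left are $O(N^{(1-n)/2})$. This gives the first bound in \eqref{eq:fisher}. For the second, use this conclusion at order $2n+1$, where it reads $O(N^{-n})$. Then add the bound $\E^*_t|\nabla(\Phi^{2n+1}-\Phi^n)|^2\le CN^{1-n}$ from \eqref{eq:size}. This proves (ii).

\subsection{The many-body terms do not vanish}\label{app:nondeg}
Assume \eqref{eq:P}, and let $\eta$ range over smooth functions of zero mean. Then $K\eta=-\nabla V*\eta$, so the trap drops out.

\para{Short-time behavior.}
Equation \eqref{eq:riccati} gives $W_2=tY+O(t^2)$, where
\[
Y(\eta)=\int\big(\Delta V*\eta+g_0\cdot\nabla V*\eta\big)\,\eta\,dy .
\]
For $m\ge3$, the source in \eqref{eq:linear} for $p_{m,0}$ is the kernel of
\[
-\int K\eta\cdot\nabla W'_{m-1}\,d\eta
+\sum_{\substack{i+j=m+2\\ i,j\ge3}}\int\nabla W_i'\cdot\nabla W_j'\,d\mu
+\sum_{\substack{i+j=m+1\\ i,j\ge2}}\int\nabla W_i'\cdot\nabla W_j'\,d\eta .
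\]
If $p_{j,0}=O(t^{j-1})$ in every $C^r$ norm for $j<m$, then the two sums are $O(t^{m-1})$. The first term is $\mathcal TW_{m-1}$, where $\mathcal T$ denotes differentiation along the vector field $\eta\mapsto-\nabla\cdot(\eta\,\nabla V*\eta)$. This field is tangent to the functions of zero mean. By induction, $p_{m,0}=O(t^{m-1})$ and
\[
W_m=\frac{t^{m-1}}{(m-1)!}\,\mathcal T^{m-2}Y+O(t^m).
\]
It remains to show that $\mathcal T^{m-2}Y\not\equiv0$. The operator $\mathcal T$ commutes with translations of $\eta$. Since $\int g_0\,dy=0$, the average of $Y$ over translations is $\bar Y=\int(\Delta V*\eta)\,\eta\,dy$. So it is enough to show that $\mathcal T^{m-2}\bar Y\not\equiv0$. As this is a polynomial, we may allow $\eta$ to be complex.

\para{One Fourier coefficient.}
Fix $\xi\in\mathbb Z^{\bar d}\setminus\{0\}$, and restrict to finite sums $\eta=\sum_{j\ne0}z_je^{\mathrm ij\xi\cdot y}$. With $V_j=\hat V(j\xi)=V_{-j}$,
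\[
\bar Y=-|\xi|^2\sum_jj^2V_jz_jz_{-j},\qquad
\mathcal Tz_j=|\xi|^2j\sum_{l\ne0,j}lV_l\,z_lz_{j-l}.
\]
Each application of $\mathcal T$ splits one index into two with the same sum. Consider the coefficient of $z_1^{m-1}z_{1-m}$ in $\mathcal T^{m-2}\bar Y$. Every index that occurs on the way to this monomial is a partial sum of its indices, so it has modulus at most $m-1$. The coefficient therefore equals $|\xi|^{2m-2}\Pi_m(V_1,\dots,V_{m-1})$, where $\Pi_m$ is a homogeneous polynomial of degree $m-1$ that depends only on $m$.

We compute $\Pi_m(1,0,\dots,0)$. With $z_0=0$, and dropping the factors $|\xi|^2$, we have $\bar Y=-2z_1z_{-1}$ and $\mathcal Tz_j=j(z_1z_{j-1}-z_{-1}z_{j+1})$. The number of factors with negative index never decreases, and it must equal one at the end. Splitting $z_1$ would increase it. The only possible steps are thus $z_{-j}\mapsto-jz_1z_{-j-1}$ for $j=1,\dots,m-2$, and
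\[
\Pi_m(1,0,\dots,0)=2(-1)^{m-1}(m-2)!\ne0 .
\]
By continuity and homogeneity, there is $\delta\in(0,1)$ such that $\Pi_m\ne0$ whenever $V_1\ne0$ and $|V_j|\le\delta|V_1|$ for $2\le j\le m-1$.

\para{Choice of the frequency.}
Some $\xi\neq0$ has this last property. Otherwise, start from $\xi_0\neq0$ with $\hat V(\xi_0)\ne0$, which exists because $V$ is not constant. We could then find successive integer multiples $\xi_1,\xi_2,\dots$ with $|\xi_l|\ge2^l$ and $|\hat V(\xi_l)|\ge\delta^l|\hat V(\xi_0)|$. This contradicts the rapid decay of the Fourier coefficients of a smooth function. The proof of (iii) is complete.

\section{Distance from the score to the $k$-body fields}
From here on, we set
\[
n=2k+1,\qquad r=N^{(1-k)/2}.
\]
Both lower bounds rest on the following lemma. It is a statement in probability, so that it can be transferred between measures without any moment bound on $s$.

\begin{lemma}\label{lem:sep}
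Assume \eqref{eq:P}. There are $0<t_1<t_2\le T$, $c_1\in(0,1)$ and $N_0$ such that, for all $t\in[t_1,t_2]$, all $N\ge N_0$, and every measurable $k$-body field $s$,
\[
\rho^*_t\big(|s-\nabla\Phi^n_t|\ge c_1r\big)\ge c_1 .
\]
\end{lemma}

\begin{proof}
Let $\tilde p$ be the kernel $p_{k+1,0}(t)$, centered in each variable with respect to $\mu_t$. By Proposition~\ref{prop:exp}(iii), $\tilde p\ne0$ for small $t>0$. Since $\tilde p$ has mean zero in its first variable, $\nabla_1\tilde p\ne0$ as well. By continuity, its norm in $L^2(\mu_t^{\otimes(k+1)})$ is bounded below on some interval $[t_1,t_2]$.

Choose disjoint blocks $I_0,\dots,I_k\subset\{1,\dots,N\}$, each of size $N'=\lfloor N/(k+1)\rfloor$. Let $x$ and $\tilde x$ be independent with law $\pi=\mu_t^{\otimes N}$. For $\alpha\in\{0,1\}^k$, let $x^\alpha$ be obtained from $x$ by taking the block $I_l$ from $\tilde x$ whenever $\alpha_l=1$. Each $x^\alpha$ has law $\pi$. Define
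\[
\mathsf Df=\sum_\alpha(-1)^{|\alpha|}f(x^\alpha).
\]
Let $i\in I_0$. A function of $x^i$ and at most $k-1$ other particles is independent of one of the blocks $I_1,\dots,I_k$, so $\mathsf D$ annihilates it. Hence $\mathsf Ds^i=0$.

Write $\Phi^n=(\Phi^{k+1}-NW_{k+1})+NW_{k+1}+F$. The first term has degree at most $k$, so its gradient is a $k$-body field and is annihilated in the same way. The term $F$ is $N$ times a polynomial of weight at least $k+2$. By \eqref{eq:size} and Lemma~\ref{lem:mom}, $\E_\pi|\nabla F|\le CN^{-k/2}=o(r)$. For the middle term, put $\omega_l=h\sum_{j\in I_l}(\delta_{x^j}-\delta_{\tilde x^j})$. Then $\eta(x^\alpha)=\eta(x)-\sum_l\alpha_l\omega_l$, and polarization gives
\[
\mathsf D\nabla_i(NW_{k+1})=(k+1)!\,\big\langle\nabla_1\tilde p(x^i,\cdot),\omega_1\otimes\dots\otimes\omega_k\big\rangle .
\]
Let $\Xi$ be the sum over $i\in I_0$ of the squared norms of these vectors. The $\omega_l$ are independent of one another and of $x^i$, so
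\[
\E\,\Xi=\big((k+1)!\big)^2N'\Big(\frac{2N'}{N^2}\Big)^k\|\nabla_1\tilde p\|^2_{L^2(\mu_t^{\otimes(k+1)})}\ge cr^2 .
\]
Moreover, $\Xi\le CN\prod_l\|\omega_l\|^2_{H^{-\sigma}}$. Each $N\omega_l$ is a sum of at most $N$ independent, centered, bounded vectors in a Hilbert space, so $\E\|\omega_l\|^4_{H^{-\sigma}}\le CN^{-2}$. Thus $\E\,\Xi^2\le Cr^4$, and the Paley-Zygmund inequality gives $\mathbb P(\sqrt\Xi\ge cr)\ge c$.

By the triangle inequality,
\[
\sum_\alpha|s-\nabla\Phi^n|(x^\alpha)\ge\sqrt\Xi-\sum_\alpha|\nabla F|(x^\alpha).
\]
The last sum is $o(r)$ in probability. A union bound over $\alpha$ now shows that, for large $N$, the event $\mathcal A=\{|s-\nabla\Phi^n|\ge c'r\}$ has $\pi(\mathcal A)\ge c'$, for some $c'>0$.

Finally, \eqref{eq:pointwise} at order one gives $\kl{\pi}{\rho^*_t}\le C\,\E_\pi\zeta^2\le C$. The entropy inequality
\[
\pi(\mathcal A)\log\big(1/\rho^*_t(\mathcal A)\big)\le\kl{\pi}{\rho_t^*}+\log2
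\]
then bounds $\rho^*_t(\mathcal A)$ from below.
\end{proof}

\section{Details on the two training procedures}

\subsection{The global loss}\label{app:global}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Take $s=\nabla\Phi^k$ and put $\Psi=\log\rho-\Phi^k$, so that $\chi=\nabla\Psi$ and $\Psi_0=0$. From \eqref{eq:te} and \eqref{eq:res},
\[
(\partial_t+v\cdot\nabla)\Psi=-\Res[\Phi^k].
\]
Taking the gradient, we find that along the flow
\[
\tfrac d{dt}\chi_t(X_t)=-[\nabla v_t]^{\mathsf T}\chi_t(X_t)-\nabla\Res[\Phi^k](X_t).
\]
By Proposition~\ref{prop:exp}(i) and \eqref{eq:size}, $|\nabla\Res[\Phi^k]|\le Cr\zeta^k$. Lemma~\ref{lem:lyap} applies to $v\cdot\nabla$ with $\vartheta=0$ and $\beta=a-g$, and it gives $\zeta_t(X_t(x))\le C\zeta_0(x)$. With \eqref{eq:lip} and Gr\"onwall's inequality, we obtain $|\chi_t(X_t(x))|\le Cr\zeta_0(x)^k$. Squaring and integrating against $\rho_0$ gives $\mathcal J[s]\le Cr^2$.

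For the converse, write $s^*=\nabla\log\rho^*$ and $\mathcal A_t=\{|s_t-s^*_t|\ge c_1r/2\}$. By \eqref{eq:fisher}, $\int_0^T\E^*_t|s_t^*-\nabla\Phi_t^n|^2dt=o(r^2)$. Lemma~\ref{lem:sep} and Markov's inequality therefore give, for large $N$,
\begin{equation}\label{eq:At}
\int_{t_1}^{t_2}\rho^*_t(\mathcal A_t)\,dt\ge\tfrac34c_1(t_2-t_1).
\end{equation}
This proves the second lower bound. For the first, \eqref{eq:idPhi} with $\Phi=\log\rho^*$ and Young's inequality give
\[
2\,\kl{\rho_t}{\rho^*_t}+\int_0^t\|s_\tau-s_\tau^*\|^2_\tau\,d\tau\le\mathcal J[s].
\]
If $\mathcal J[s]\ge c_1^2/4$, we are done, because $r\le1$. Otherwise, Pinsker's inequality gives $\rho_t(\mathcal A_t)\ge\rho^*_t(\mathcal A_t)-c_1/4$. Then \eqref{eq:At} yields $\mathcal J[s]\ge\frac18c_1^3(t_2-t_1)r^2$.
\end{proof}

\subsection{Sequential training}\label{app:seq}

\begin{proof}[Proof of Proposition~\ref{prop:seq}]
\emph{Existence.} Fix $N$. For a probability measure $\rho$ of full support, the functional $s\mapsto\int(|s|^2+2\nabla\cdot s)\,d\rho$ is continuous and strictly convex on the compact convex set $\Sc$. It has a unique minimizer $s[\rho]$. By compactness and uniqueness, $s[\rho^j]\to s[\rho]$ in $C^2$ whenever $\rho^j\to\rho$ weakly and all these measures have full support.

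Divide $[0,T]$ into $j$ equal steps. On each step, freeze the score at $s[\rho]$, where $\rho$ is the density at the beginning of the step, and solve \eqref{eq:te}. The resulting flows and their inverses are Lipschitz in $(t,x)$, uniformly in $j$. Along a subsequence, the flows converge uniformly to a family of homeomorphisms $X_t$. The measure $\rho_t=X_t\sharp\rho_0$ has full support, so the frozen scores converge to $s_t=s[\rho_t]$ for every $t$. By dominated convergence, $X$ is the flow of $b-s$. This score has $\Gap=0$.

\smallskip
\emph{The main inequality.} Let $s$ be admissible with $\Gap\le1$, so that Lemma~\ref{lem:mom} applies. For any function $F$, the Cauchy-Schwarz inequality and the bound $\int(\sqrt{\rho_t}-\sqrt{\rho^*_t})^2\le\kl{\rho_t}{\rho^*_t}$ give
\[
|(\E_t-\E^*_t)F|\le\sqrt{\Err}\,\Big(\sqrt{\E_tF^2}+\sqrt{\E^*_tF^2}\Big).
\]
Suppose that $F$ is $N$ times a polynomial of weight at least $k+1$. By \eqref{eq:gen}, so is $(\partial_t+\mathcal L)F$. Then \eqref{eq:size} and \eqref{eq:idF} give
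\begin{equation}\label{eq:high}
|(\E_t-\E^*_t)F_t|\le Cr\sqrt{\Err},\qquad
\Big|\int_0^t(\chi_\tau,\nabla F_\tau)_\tau\,d\tau\Big|\le Cr\sqrt{\Err}.
\end{equation}
Recall that $n=2k+1$, and define
\begin{gather*}
\Lambda_t=\E_t[\log\rho_t-\Phi^n_t],\qquad
\Theta_t=\int_0^t\|s_\tau-\nabla\Phi^n_\tau\|_\tau^2\,d\tau,\\
\Gamma_t=\int_0^t(\chi_\tau,\nabla\Phi^k_\tau-s_\tau)_\tau\,d\tau .
\end{gather*}
Apply \eqref{eq:idPhi} with $\Phi=\Phi^n$, and \eqref{eq:high} with $F=\Phi^n-\Phi^k$. Since $|\Res[\Phi^n]|\le CN^{-k}\zeta^{n+1}$, we obtain
\begin{equation}\label{eq:balance}
|\Lambda_t+\Theta_t-\Gamma_t|\le C\big(r\sqrt{\Err}+N^{-k}\big).
\end{equation}
The pointwise bound \eqref{eq:pointwise} gives
\begin{equation}\label{eq:Lambda}
\Lambda_t=\kl{\rho_t}{\rho^*_t}+\E_tw^n_t\ge\kl{\rho_t}{\rho^*_t}-CN^{-k}.
\end{equation}
By \eqref{eq:M0}, we may take $s'=\nabla\Phi^k$ in \eqref{eq:gap}. Since $\|\nabla(\Phi^n-\Phi^k)\|_t^2\le Cr^2$, this gives
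\begin{equation}\label{eq:Gamma}
\Gamma_t\le\frac{\Gap}{2\lambda}+\lambda\Theta_t+C\lambda r^2 .
\end{equation}
Combining the last three displays, we find that for all $\lambda\in(0,\frac12]$ and $t\le T$,
\begin{equation}\label{eq:master}
\kl{\rho_t}{\rho^*_t}+\tfrac12\Theta_t\le\frac{\Gap}{2\lambda}+C\big(\lambda r^2+r\sqrt{\Err}+N^{-k}\big),
\end{equation}
with $C$ independent of $\lambda$.

\smallskip
\emph{Upper bound.} Take $\lambda=\frac12$ and the supremum over $t$ in \eqref{eq:master}. The quantity $\Err$ is finite, and $Cr\sqrt{\Err}\le\frac12\Err+C'r^2$. This gives \eqref{eq:upper}.

\smallskip
\emph{Lower bound.} We may assume that $\Gap\le1$ and $\Err\le c_1^2/2$, since otherwise \eqref{eq:lower} is immediate. By Lemma~\ref{lem:sep} and Pinsker's inequality, $\rho_t(|s_t-\nabla\Phi^n_t|\ge c_1r)\ge c_1/2$ for $t\in[t_1,t_2]$. Hence $\frac12\Theta_T\ge c_2r^2$, with $c_2=c_1^3(t_2-t_1)/4$. In \eqref{eq:master} at $t=T$, fix $\lambda$ so small that $C\lambda\le c_2/4$. Take $N$ so large that $CN^{-k}\le c_2r^2/4$, and use $Cr\sqrt{\Err}\le c_2r^2/4+C'\Err$. What remains is $c_2r^2/4\le\Gap/(2\lambda)+C'\Err$, which is \eqref{eq:lower}.
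\end{proof}

\subsection{Entropy and observables}\label{app:obs}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
Let $\Upsilon=r^2+\sqrt{N\Gap}$. By \eqref{eq:upper}, each of $r\sqrt{\Err}$, $N^{-k}$ and $\Gap$ is at most $C\Upsilon$. We claim that every polynomial $P$ satisfies
\begin{equation}\label{eq:claim}
|(\E_t-\E^*_t)NP|\le C\Upsilon .
\end{equation}
Monomials of weight at least $k+1$ are covered by \eqref{eq:high}, so we may assume that all weights in $P$ are at most $k$.

Fix $t$. We construct a polynomial on $[0,t]$, with weights at most $k$ and equal to $P$ at time $t$, for which the terms of weight at most $k$ in \eqref{eq:gen} vanish. Its kernels $q_{m,\ell}$ must solve
\[
\dot q_{m,\ell}+\sum_{i=1}^m(B^*)_i\,q_{m,\ell}=\text{source},
\]
where the source involves $q_{m+2,\ell-1}$ and kernels of lower weight. These linear equations are parabolic backward in time, and we solve them in the same order as \eqref{eq:linear}. All spatial derivatives of the solutions are bounded uniformly in $t$. Let $F$ be $N$ times this polynomial. Then $(\partial_\tau+\mathcal L)F$ is $N$ times a polynomial of weight at least $k+1$, so \eqref{eq:idF} and \eqref{eq:high} give
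\begin{equation}\label{eq:dual}
\Big|(\E_t-\E^*_t)NP-\int_0^t(\chi_\tau,\nabla F_\tau)_\tau\,d\tau\Big|\le C\Upsilon .
\end{equation}
The polynomial has degree at most $k$. By \eqref{eq:M0}, there is therefore $c_3>0$, independent of $N$ and $t$, such that $\nabla\Phi^k_\tau\pm c_3\nabla F_\tau\in\Sc$. Using these two fields in \eqref{eq:gap}, together with \eqref{eq:lip}, we get
\[
\Gamma_t+c_3\Big|\int_0^t(\chi_\tau,\nabla F_\tau)_\tau\,d\tau\Big|\le\frac{\Gap}{2\lambda}+C\lambda N .
\]
Take $\lambda=\sqrt{\Gap/N}$, or let $\lambda\to0$ if $\Gap=0$. By \eqref{eq:balance} and \eqref{eq:Lambda}, $\Gamma_t\ge-C\Upsilon$. So the integral is at most $C\Upsilon$ in absolute value, and \eqref{eq:dual} gives \eqref{eq:claim}.

The bound on observables is \eqref{eq:claim} for $P=\langle\phi,(\mu_t+\eta)^{\otimes m}\rangle$. For the entropy, write
\[
H[\rho^*_t]-H[\rho_t]=\Lambda_t-\E^*_tw^n_t+(\E_t-\E^*_t)\Phi^n_t .
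\]
The first term satisfies $|\Lambda_t|\le C\Upsilon$, by \eqref{eq:balance}, \eqref{eq:Lambda}, and \eqref{eq:Gamma} with $\lambda=\frac12$. The second is $O(N^{-k})$ by \eqref{eq:fisher}. The third is covered by \eqref{eq:claim}, because $\Phi^1=N\langle\log\mu_t,\mu_t+\eta\rangle$, so that $\Phi^n$ is $N$ times a polynomial.
\end{proof}

\end{document}
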